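# Regular estimation of sets of tied eigenvalues: lower bounds, a convolution theorem and uniformly exact confidence regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a tie, an individual covariance eigenvalue has no regular estimator, and the tie-respecting bootstrap is not uniformly consistent. We determine how much of this difficulty remains when the eigenvalues are estimated as an unordered set. For Gaussian data and an eigenvalue of fixed multiplicity $q\ge2$, randomized regular estimators of the set exist, and their errors can be made asymptotically independent. The least possible variance of a normalized error lies between $q+1$ and an absolute constant times $q$, against 2 for a simple eigenvalue. The errors can never be normal. For $q=2$ we find all possible error laws, and the best has efficiency exactly $2/3$. For functional or vector data with bounded fifth moments, and subject to non-degeneracy conditions, the construction gives a confidence region for a given eigenvalue with uniformly vanishing coverage error and total length $O_p(n^{-1/2})$. The region is a union of intervals. At confidence levels above one half, no single interval has both properties over a class that includes Gaussian near-ties.

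## 1. Introduction

The error distribution of a sample eigenvalue changes shape as neighbouring population eigenvalues come within $n^{-1/2}$ of one another. Spacings of that size cannot be estimated consistently. The tie-respecting bootstrap of Hall, Lee, Park and Paul (2009) deals with a fixed population by locating the ties and imposing them on the resampling distribution. In their Section 4.4 those authors point out that it fails under small perturbations of a tie. They suggest that the lack of uniformity, for distribution estimators and confidence regions alike, is probably inherent in the problem.

We show that the answer depends on whether the eigenvalues must be labelled. An estimator of the *set* of eigenvalues can have an error law that does not depend on the spacings at all. Behind this is an exact result. If a symmetric matrix is observed in Gaussian orthogonal ensemble (GOE) noise, a Markov kernel converts the observation into the true eigenvalues plus independent errors of known distribution, listed in random order. The kernel removes eigenvalue repulsion completely.

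Regularity has a price, which we determine for Gaussian data. At a $q$-fold eigenvalue the normalized errors must have variance at least $q+1$, and cannot have all exponential moments (Theorem 1). Variance of order $q$ is achievable (Theorem 2). At a double eigenvalue there is a convolution theorem with an explicit, attained, non-normal optimum (Theorem 3).

The construction also gives uniformly asymptotically exact confidence regions of total length $O_p(n^{-1/2})$ in a nonparametric model (Theorem 4). At a simple eigenvalue they reduce to the usual interval. Near a tie they are disconnected, and this cannot be avoided: any exact region for one eigenvalue is also exact for each of its near neighbours (Theorem 5).

These results concern what is possible. The procedures are randomized, multiplicities stay bounded as $n\to\infty$, and we have not evaluated the constant in Theorem 2. We do not know the optimal variance for $q\ge3$ beyond its order.

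Limit theory for tied eigenvalues goes back to Anderson (1963). Beran and Srivastava (1985), Eaton and Tyler (1991) and Dümbgen (1993) studied the resulting failure of the bootstrap. More recently, Yao and Lopes (2021) obtained bootstrap rates under gap conditions, and Dinh, Le and Ho (2026) obtained limit laws for spacings of order $n^{-1/2}$ when the effective rank grows.

Van der Vaart (1991) and Hirano and Porter (2012) showed that non-differentiable functionals have no regular estimators, so the convolution theorem of Hájek (1970) says nothing about them. Fang and Santos (2019) gave a corresponding result for the bootstrap. To our knowledge, neither existence nor efficiency of regular estimators of an unordered spectrum has been studied before.

Several of our tools are borrowed. For normal means with independent errors, Berger (1989) and Miles and Chambaz (2021) built tests from cells of equal probability; our fractional-part pivot is a continuous form of that idea. Andrews (2012) showed that similar tests of moment inequalities have poor power, and Theorem 5 is a matrix counterpart. Unbiased estimation by reversing the heat equation is due to Kolmogorov (1950); see also Stefanski (1989). Lou, Bresler and Pananjady (2024) used signed kernels to obtain approximate reductions between statistical models. Our task is to prove that such a kernel is nonnegative. We do so with a localized variant of the operators of Dunkl (1989), and a cluster expansion in the manner of Kotecký and Preiss (1986) and Dobrushin (1996).

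## 2. Methodology

### 2.1. Background and notation

Let $X_1,\dots,X_n$ be independent copies of a random function $X\in L_2(\mathcal I)$. Vector data are a special case. The covariance operator $K$ has eigenvalues $\theta_1\ge\theta_2\ge\cdots$ and orthonormal eigenfunctions $\psi_j$. Their sample versions are $\widehat K$, $\hat\theta_j$ and $\hat\psi_j$, and the empirical scores are $\hat\xi_{\ell j}=\langle X_\ell-\bar X,\hat\psi_j\rangle$. Uniformly over laws with $E\|X\|^4$ bounded,

$$\sup_j|\hat\theta_j-\theta_j|\le\|\widehat K-K\|_{\rm HS}=O_p(n^{-1/2}).\tag{2.1}$$

Write $\mathcal S_q$ for the real symmetric $q\times q$ matrices, with the trace inner product, and $\lambda(A)$ for the vector of eigenvalues of $A\in\mathcal S_q$. For a vector $x$, let $x^\circ$ denote $x$ with its coordinates in independent, uniformly random order. Thus $x^\circ$ carries just the unordered set of coordinates, counted with multiplicity.

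Throughout, $W\in\mathcal S_q$ is a GOE matrix. Its entries on and above the diagonal are independent, $N(0,2)$ on the diagonal and $N(0,1)$ off it. Its covariance operator is $2\,\mathrm{Id}$. The standard normal density is $\phi$.

### 2.2. Regularity for a set of eigenvalues

Suppose $X$ is centred Gaussian and $\theta>0$ is an eigenvalue of $K$ of multiplicity $q$, with index set $\mathcal J=\{p+1,\dots,p+q\}$. For $A\in\mathcal S_q$, let $P_{n,A}$ be the law of a Gaussian sample with covariance

$$K_{n,A}=K+n^{-1/2}\theta\sum_{k,l=1}^qA_{kl}\,\psi_{p+k}\otimes\psi_{p+l}.\tag{2.2}$$

The tie splits into the values $\theta\{1+n^{-1/2}\lambda_k(A)\}$.

We call a possibly randomized estimator $T_n\in\mathbb R^q$ *regular as a set* if there is an exchangeable random vector $\varepsilon$, whose law does not depend on $A$, such that

$$n^{1/2}(T_n^\circ/\theta-1)\to\lambda^\circ(A)+\varepsilon\quad\text{in distribution under every }P_{n,A}.\tag{2.3}$$

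The two terms on the right are independent. The law of $\varepsilon$ is the *error law*. For $q=1$ this is Hájek's definition, and the best error law is $N(0,2)$. For $q\ge2$ the sample eigenvalues have limit $\lambda^\circ(A+W)$, which is not of this form.

The limit experiment for (2.2) consists of observing $Y=A+W$. Call the law of an exchangeable vector $\varepsilon$ *attainable* if there is a Markov kernel $Q$ such that, for every $A\in\mathcal S_q$, a draw from $Q(A+W,\cdot)$ is distributed exactly as $\lambda^\circ(A)+\varepsilon$.

### 2.3. A kernel that removes repulsion

Let $f$ be the density of the sum of a standard normal variable and an independent variable with density $\frac12e^{-|x|}$. Let $F$ be its distribution function. The density $f$ is bounded, extends to an entire function, and satisfies

$$|f(x+\mathrm iy)|\le e^{y^2/2}f(x),\qquad f(x+y)\le e^{|y|}f(x)\qquad(x,y\in\mathbb R).\tag{2.4}$$

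Take $q\ge2$. For $z\in\mathbb C^q$, let $z^{kl}$ be obtained by replacing both $z_k$ and $z_l$ by their average. For an entire function $G$, put $G_{kl}=(\partial_k-\partial_l)G$ and

$$D_{kl}G(z)=\frac{(\partial_k^2+\partial_l^2)G(z)}{q-1}+\frac{G_{kl}(z)-e^{-(z_k-z_l)^2/4}\,G_{kl}(z^{kl})}{z_k-z_l}.\tag{2.5}$$

The second numerator vanishes when $z_k=z_l$, so $D_{kl}G$ is entire. Put $D=\sum_{k<l}D_{kl}$.

Given $x\in\mathbb R^q$, define $\Pi(z)=\prod_kf(x_k-z_k)$ and

$$g_t(z;x)=\sum_{m=0}^\infty\frac{(-t)^m}{m!}D^m\Pi(z).\tag{2.6}$$

Let $h_t(Y;x)$ be the average of $g_t(z;x)$ over the $q!$ orderings $z$ of the eigenvalues of $Y$. Let $B$ be a sufficiently large absolute constant, and set $\tau=1/(B^2q)$.

The kernel $Q_q(Y,\cdot)$ draws $x$ from $h_\tau(\tau^{1/2}Y;\cdot)$ and returns $\tau^{-1/2}x$. Theorem 2 shows that $h_\tau$ is indeed a probability density. Note that $Q_q$ depends on $Y$ only through its eigenvalues.

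### 2.4. A tie-respecting confidence region

We now drop the Gaussian assumption and construct a region for $\theta_j$. Choose $\delta_n\to0$ with $n^{1/2}\delta_n\to\infty$, and draw $U$ uniformly from $[1,2]$.

(a) Cut the sequence of sample eigenvalues wherever $\hat\theta_i-\hat\theta_{i+1}>U\delta_n$. Let $\hat J$ be the block containing $j$, and $\hat q$ its size.

(b) If $\hat q=1$, put $T_1=\hat\theta_j$. Let $\hat F$ be the $N(0,\hat s^2/n)$ distribution function, where $\hat s^2$ is the sample variance of the $\hat\xi_{\ell j}^2$.

(c) If $\hat q\ge2$, let $\hat\Gamma$ be the sample covariance operator of the $n$ matrices $(\hat\xi_{\ell i}\hat\xi_{\ell k})_{i,k\in\hat J}$. Let $\hat\sigma$ be the least number of the form $2^kU$, $k\in\mathbb Z$, with $\hat\sigma^2\ge\|\hat\Gamma\|$. Draw a centred Gaussian matrix $N'$ with covariance $2\hat\sigma^2\mathrm{Id}-\hat\Gamma$, and put

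$$\hat Y=\hat\sigma^{-1}\{n^{1/2}\operatorname{diag}(\hat\theta_i:i\in\hat J)+N'\}.$$

Draw $V$ from $Q_{\hat q}(\hat Y,\cdot)$. Put $T=n^{-1/2}\hat\sigma V$ and $\hat F(t)=F\{n^{1/2}t/(B\hat\sigma\hat q^{1/2})\}$.

(d) With $\operatorname{frac}$ denoting fractional part, define

$$H(t)=\sum_{i=1}^{\hat q}\hat F(t-T_i),\qquad\mathcal C_\alpha=\{t:\alpha/2\le\operatorname{frac}H(t)\le1-\alpha/2\}.\tag{2.7}$$

If $\hat q$ is infinite or an estimated scale is zero, define the region arbitrarily.

Step (a) is a tie diagnostic of the type used by Hall *et al.* (2009). Here it does no harm to merge distinct eigenvalues, because the kernel is exact for every $A$. The idea of step (d) is that one term of $H(\theta_j)$ is uniform and independent of the rest. We need not know which term it is.

## 3. Theoretical properties

### 3.1. Lower bounds

**Proposition 1.** *In the model (2.2), an exchangeable law is the error law of an estimator that is regular as a set if and only if it is attainable. The estimator can then be taken to use only the sample eigenvalues with indices in $\mathcal J$, and auxiliary randomization.*

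Define $M(\omega)=E\exp\{\omega^{\rm T}\lambda^\circ(W)\}$ for $\omega\in\mathbb R^q$.

**Theorem 1.** *Let $q\ge2$, and let $\varepsilon$ have an attainable law with characteristic function $\chi$. Then $\chi M$ is a characteristic function. In particular:*

*(a) $E\varepsilon_1^2\ge q+1$;*

*(b) $E\exp(b\|\varepsilon\|)=\infty$ for some $b>0$, so $\varepsilon$ is not normal, whatever its variance.*

The number $q+1$ is the mean squared error of the normalized sample eigenvalues at an exact tie, averaged over the block. Thus a regular estimator must accept at least that error at every spacing.

### 3.2. Attainable error laws

**Theorem 2.** *There is an absolute constant $B$ such that, for every $q\ge2$, the following holds. The function $h_\tau(Y;\cdot)$ is a probability density for every $Y\in\mathcal S_q$. For every $A\in\mathcal S_q$, a draw from $Q_q(A+W,\cdot)$ is distributed as*

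$$\lambda^\circ(A)+Bq^{1/2}(\eta_1,\dots,\eta_q),$$

*where the $\eta_k$ are independent with density $f$.*

The least attainable second moment therefore lies between $q+1$ and $3B^2q$. Requiring the errors to be independent costs at most a constant factor.

For $q=2$ the answer is exact. Put

$$\Lambda(u)=1+\int(1-\cos uz)\,\frac{\phi(z)}{z^2}\,dz=e^{-u^2/2}+u\int_0^ue^{-v^2/2}\,dv.\tag{3.1}$$

The two expressions agree because each is even, equals 1 at zero and has second derivative $e^{-u^2/2}$. Let $\zeta$ be the value, at an independent standard exponential time, of the symmetric Lévy process with Lévy measure $z^{-2}\phi(z)\,dz$. It has characteristic function $1/\Lambda$ and variance 1.

**Theorem 3.** *For $q=2$, the attainable laws are exactly those of*

$$2^{1/2}(Z_1,Z_2)+(\zeta,-\zeta)+\varepsilon',\tag{3.2}$$

*where $Z_1,Z_2$ are standard normal, $\varepsilon'$ is an arbitrary exchangeable vector, and $Z_1,Z_2,\zeta,\varepsilon'$ are independent.*

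The first term in (3.2) is the classical error for two well-separated eigenvalues. The second is the price of regularity. The optimal variance is 3, compared with 2 in the absence of a tie.

### 3.3. Uniformity and perturbations of the model

Fix $j$ and $c>0$. Let $\mathcal P$ be the class of laws for which $E\|X\|^5\le1/c$, $\theta_j\ge c$, and $\operatorname{var}(\langle X-EX,\psi\rangle^2)\ge c$ for every unit eigenfunction $\psi$ belonging to $\theta_j$. No condition is placed on spacings, or on dependence among the scores.

**Theorem 4.** *The region (2.7) satisfies*

$$\sup_{P\in\mathcal P}\ \sup_{0<\alpha<1}\big|P(\theta_j\in\mathcal C_\alpha)-(1-\alpha)\big|\to0.$$

*With probability tending to one uniformly over $\mathcal P$, it is a union of $\hat q$ intervals, with $\hat q$ bounded by a constant. For fixed $\alpha$ its total length is $O_p(n^{-1/2})$, uniformly over $\mathcal P$. At any fixed $P\in\mathcal P$ for which $\theta_j$ is simple, it equals the usual normal-approximation interval centred at $\hat\theta_j$, with probability tending to one.*

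Disconnected regions are open to the objections raised by Perlman and Wu (1999). The next theorem shows that, at this length, they are forced by the demand for exact coverage.

**Theorem 5.** *In the model (2.2), let $q\ge2$ and $j\in\mathcal J$. Suppose possibly randomized regions $\mathcal C_n$ satisfy*

$$P_{n,A}\{\theta_j(K_{n,A})\in\mathcal C_n\}\to1-\alpha\quad\text{for every diagonal }A.\tag{3.3}$$

*Then (3.3) also holds with $j$ replaced by any $i\in\mathcal J$. Consequently, for every $L>0$ and $2\le k\le q$, there is a diagonal $A$ under which, with probability at least $1-k\alpha-o(1)$, the region contains $k$ points whose mutual distances are at least $Ln^{-1/2}$.*

For small enough $c$, the perturbed Gaussian laws lie in $\mathcal P$ for all large $n$. Take $k=2$ and $\alpha<1/2$. Then no interval, however calibrated, can be uniformly asymptotically exact and have uniformly root-$n$ length. Take $k=q$ and $\alpha<1/q$. Then a region with both properties must have at least $q$ components, with non-vanishing probability, along some perturbations of the tie. Along all such perturbations, the region (2.7) has exactly $q$ components with probability tending to one.

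## 4. Technical arguments

### 4.1. Preliminary lemmas

Lemma 1 is a standard perturbation argument. We include it because our gaps shrink with $n$.

**Lemma 1.** *Consider a sequence of laws with $E\|X\|^4$ bounded, and a fixed finite block $J$ of consecutive indices. Suppose its eigenvalues are separated from all others by at least $\gamma_n$, where $n^{1/2}\gamma_n\to\infty$, and differ among themselves by $O(\gamma_n)$. Let $\Theta,\hat\Theta$ be the diagonal matrices of population and sample eigenvalues in $J$. Let $\Psi,\hat\Psi$ have the corresponding eigenfunctions as columns. Then there is a random orthogonal matrix $O$ with $\|\hat\Psi-\Psi O\|=o_p(1)$ and*

$$O\hat\Theta O^{\rm T}=\Theta+\Psi^{\rm T}(\widehat K-K)\Psi+o_p(n^{-1/2}).$$

*Proof.* Put $\Delta=\widehat K-K$ and $G=\Psi^{\rm T}\hat\Psi$. By (2.1) and the $\sin\Theta$ theorem of Davis and Kahan (1970),

$$s=\|(I-\Psi\Psi^{\rm T})\hat\Psi\|=O_p(n^{-1/2}\gamma_n^{-1}).$$

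Since $\|G^{\rm T}G-I\|=s^2$, the orthogonal polar factor $O$ of $G$ satisfies $\|G-O\|\le s^2$. From $\widehat K\hat\Psi=\hat\Psi\hat\Theta$ we obtain, for any $j\in J$,

$$G(\hat\Theta-\theta_jI)=(\Theta-\theta_jI+\Psi^{\rm T}\Delta\Psi)G+O_p(n^{-1/2}s).$$

Replacing $G$ by $O$ costs $O_p(s^2\gamma_n)=o_p(n^{-1/2})$. ∎

For a complex symmetric matrix $A$, let $e_\omega(A)$ be the average of $\exp(\mathrm i\omega^{\rm T}z)$ over the orderings $z$ of its eigenvalues. A symmetric entire function of the eigenvalues is an entire function of the matrix. Also, if $A$ and $A'$ are real symmetric, the eigenvalues of $A+\mathrm iA'$ have imaginary parts at most $\|A'\|$ in absolute value. Hence

$$u(Y,\omega)=E\,e_\omega(Y+\mathrm iW),\qquad Y\in\mathcal S_q,$$

is jointly continuous, and is bounded in $Y$ for each $\omega$.

**Lemma 2.** *Suppose $\chi$ is the characteristic function of an attainable law. Then $\chi(\cdot)u(Y,\cdot)$ is a characteristic function for every $Y$. These functions define a weakly continuous kernel that attains the law. The kernel is invariant under orthogonal conjugation of $Y$, and replacing $Y$ by $Y+bI$ adds $b$ to every coordinate of its output.*

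*Proof.* Let $W'$ be an independent copy of $W$. The law of $W+\mathrm iW'$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $Eu(A+W,\omega)=e_\omega(A)$.

Let $\widehat Q(Y,\omega)$ be the characteristic function of an attaining kernel. Then

$$E\widehat Q(A+W,\omega)=\chi(\omega)e_\omega(A)\quad\text{for all }A.$$

The normal location family is complete, so $\widehat Q(Y,\omega)=\chi(\omega)u(Y,\omega)$ for almost every $Y$. This holds simultaneously for rational $\omega$, and hence for all $\omega$ by continuity. Lévy's continuity theorem extends the conclusion to every $Y$ and gives weak continuity. The invariance properties follow from the definition of $u$. ∎

### 4.2. Proofs of Proposition 1 and Theorem 1

In (2.2) only the law of $q$ scores varies, and that law is $N\{0,\theta(I+n^{-1/2}A)\}$. The family is differentiable in quadratic mean, with information form $\frac12\operatorname{tr}A^2$. This is also the information form for $Y=A+W$. We use two standard consequences.

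- If statistics converge in distribution under every $P_{n,A}$, their limits are the laws of one randomized function of $A+W$ (van der Vaart (1998), Theorem 7.10).
- Every sequence of tests has a subsequence whose power functions converge, for all $A$, to the power function of a test based on $A+W$ (Lehmann and Romano (2005), Theorem 13.4.1).

The first fact shows that the error law of a regular estimator is attainable.

Conversely, let $Q$ be the kernel in Lemma 2, and let $\tilde\theta$ be the average of the $\hat\theta_i$ over $\mathcal J$. Draw $V$ from $Q(Y_n,\cdot)$, where $Y_n=n^{1/2}(\hat\Theta/\tilde\theta-I)$, and put $T_n=\tilde\theta(1+n^{-1/2}V)$.

By Lemma 1 and the central limit theorem, the eigenvalues of $n^{1/2}(\hat\Theta/\theta-I)$ converge in distribution under $P_{n,A}$ to those of $A+W$. With $b_n=n^{1/2}(\tilde\theta/\theta-1)$, we have

$$Y_n+b_nI=n^{1/2}(\hat\Theta/\theta-I)+o_p(1),\qquad n^{1/2}(T_n/\theta-1)=V+b_n+o_p(1).$$

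The continuity and invariance properties of $Q$ now give (2.3). This proves Proposition 1.

For Theorem 1, take $Y=0$ in Lemma 2. Since $W$ and $-W$ have the same law, $u(0,\omega)=M(\omega)$. Thus $\chi M$ is a characteristic function, and in particular $|\chi|\le1/M$.

If $E\varepsilon_1^2<\infty$, expand this inequality to second order along the first coordinate axis. The result is

$$\operatorname{var}\varepsilon_1\ge q^{-1}E\operatorname{tr}W^2=q+1,$$

which proves (a).

The density of $\lambda^\circ(W)$ is proportional to $e^{-\|x\|^2/4}\prod_{k<l}|x_k-x_l|$. It is bounded and continuous, and vanishes at the origin. Its characteristic function $\kappa\mapsto M(\mathrm i\kappa)$ is real. If that function were nonnegative, Fourier inversion with a Gaussian convergence factor would show that its integral is zero, which is impossible. So $M(\mathrm i\kappa)<0$ for some real $\kappa$.

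Suppose $\varepsilon$ had all exponential moments. Then $\chi$ and $\chi M$ would both be entire characteristic functions. Their values at $\mathrm i\kappa$ would be values of moment generating functions, and so positive. This contradicts $M(\mathrm i\kappa)<0$ and proves (b). ∎

### 4.3. Proof of Theorem 2

Fix $x\in\mathbb R^q$ and write $z=a+\mathrm iy$. For $S\subseteq\{1,\dots,q\}$, put

$$\Pi_S(z)=\prod_{k\in S}f(x_k-z_k),\qquad|y|_S^2=\sum_{k\in S}y_k^2,\qquad w_s(z)=\Pi_S(a)\exp(s|y|_S^2).$$

By (2.4), $|\Pi_S|\le w_{1/2}$.

*Step 1: a bound for one operator.* Let $\frac12\le s\le1$. Let $G$ be an entire function of $(z_k)_{k\in S}$, with values in a finite-dimensional normed space, such that $\|G\|\le w_s$. We claim that for distinct $k,l\in S$,

$$\|D_{kl}G(z)\|\le C_1(1+y_k^2+y_l^2)\,w_s(z),\tag{4.1}$$

where $C_1$ is an absolute constant.

Put $\rho=(1+|y_k|+|y_l|)^{-1}$. By (2.4), moving $z_k$ and $z_l$ by at most $2\rho$ increases $w_s$ and $\rho^{-1}$ by at most an absolute factor. Cauchy's estimates therefore bound the first derivatives of $G$ in these variables by $C\rho^{-1}w_s$, and the second derivatives by $C\rho^{-2}w_s$.

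Passing from $z$ to $z^{kl}$ does not increase $\rho^{-1}$. Moreover, by (2.4),

$$|e^{-(z_k-z_l)^2/4}|\,\frac{w_s(z^{kl})}{w_s(z)}\le\exp\Big\{|a_k-a_l|-\tfrac14(a_k-a_l)^2+\big(\tfrac14-\tfrac s2\big)(y_k-y_l)^2\Big\}\le e.$$

So the second numerator in (2.5) is bounded everywhere by $C\rho^{-1}w_s$.

If $|z_k-z_l|\ge\rho$, division costs a further factor $\rho^{-1}$. Otherwise, apply the maximum principle to the quotient, as a function of $z_k$, on the disc of radius $2\rho$ about $z_k$. On its boundary the denominator has modulus at least $\rho$. This proves (4.1).

*Step 2: iteration.* Let $|S|=r\ge2$, and call a pair $e=\{k,l\}\subseteq S$ an edge. For $m\ge1$,

$$\sum_{\{k,l\}\subseteq S}(1+y_k^2+y_l^2)\le r(r+|y|_S^2)\le r(r+m)\exp\{|y|_S^2/(2m)\}.$$

Apply (4.1) $m$ times, each time to the $\ell_1$-valued function that lists all the products formed so far. Each application raises $s$ by $1/(2m)$. We obtain

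$$\sum_{e_1,\dots,e_m\subseteq S}|D_{e_1}\cdots D_{e_m}\Pi_S(z)|\le\{C_1r(r+m)\}^m\,\Pi_S(a)\exp(|y|_S^2).\tag{4.2}$$

Choose $B^2\ge30e^2C_1$, so that

$$6e^2C_1\tau q\le\tfrac15.\tag{4.3}$$

Since $(q+m)^m/m!\le e^{q+m}$, the series (2.6) converges locally uniformly for complex $|t|\le2\tau$. It satisfies

$$|g_t(z;x)|\le C(q)\,\Pi(a)e^{\|y\|^2},\qquad\partial_tg_t=-Dg_t.\tag{4.4}$$

*Step 3: unbiasedness.* The operator $D$ commutes with permutations of the coordinates. For symmetric $G$ we have $G_{kl}(z^{kl})=0$, so on such functions

$$D=\sum_k\partial_k^2+\sum_{k<l}\frac{\partial_k-\partial_l}{z_k-z_l}.$$

This is the action, on symmetric functions of the eigenvalues, of the generator $\mathcal L$ of the heat semigroup $G\mapsto EG(\cdot+t^{1/2}W)$ (Dyson (1962)). Hence $\partial_th_t+\mathcal Lh_t=0$.

The function $h_t$ is entire in $Y$. By (4.4) it is bounded when the imaginary part of $Y$ is bounded. Its derivatives of each order are therefore bounded on $\mathcal S_q$, uniformly in $0\le t\le\tau$. It follows that $Eh_t(A+t^{1/2}W;x)$ is constant in $t$, and so

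$$Eh_\tau(A+\tau^{1/2}W;x)=h_0(A;x).\tag{4.5}$$

The right-hand side is the density of $\lambda^\circ(A)+(\eta_1,\dots,\eta_q)$ at $x$.

*Step 4: positivity.* Fix a real point $a$. Define

$$Z_S=\sum_{m\ge0}\frac{(-\tau)^m}{m!}\sum_{e_1,\dots,e_m\subseteq S}\frac{D_{e_1}\cdots D_{e_m}\Pi_S(a)}{\Pi_S(a)}.$$

These numbers are real, $Z_S=1$ if $|S|\le1$, and $Z_{\{1,\dots,q\}}=g_\tau(a;x)/\Pi(a)$.

For $|S|=r\ge2$, let $\kappa_S$ be the same series restricted to sequences of edges that form a connected multigraph with vertex set $S$. Such a sequence has $m\ge r-1$, whence $r+m\le3m$. By (4.2) and (4.3),

$$|\kappa_S|\le\sum_{m\ge r-1}(3eC_1\tau r)^m\le2(3eC_1\tau r)^{r-1}.$$

There are at most $q^{r-1}/(r-1)!$ sets of size $r$ containing a given index $v$, and $r^{r-1}/(r-1)!\le e^{r-1}$. Therefore

$$\sum_{C\ni v,\ |C|\ge2}2^{|C|-1}|\kappa_C|\le2\sum_{r\ge2}(6e^2C_1\tau q)^{r-1}\le\tfrac12.\tag{4.6}$$

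Now classify the sequences in $Z_S$ by the connected component $C$ that contains $v\in S$. Operators on disjoint sets of variables act on separate factors of $\Pi_S$. The number of ways of interleaving two sequences is a binomial coefficient, which splits the factor $1/m!$. All the series converge absolutely, so

$$Z_S=Z_{S\setminus\{v\}}+\sum_{v\in C\subseteq S,\ |C|\ge2}\kappa_CZ_{S\setminus C}.\tag{4.7}$$

We show by induction on $|S|$ that $Z_S\ge\frac12Z_{S\setminus\{v\}}>0$ for every $v\in S$. The case $|S|=1$ is trivial. The induction hypothesis gives $0<Z_{S\setminus C}\le2^{|C|-1}Z_{S\setminus\{v\}}$, and (4.6) and (4.7) complete the step. Thus $g_\tau>0$ at all real points, and $h_\tau>0$.

*Step 5: normalization.* By (2.4) and (4.4), $\int h_\tau(Y;x)\,dx$ is bounded and continuous in $Y$. By (4.5), its expectation at $Y=A+\tau^{1/2}W$ is 1 for every $A$. Completeness shows that it is identically 1. Rescaling (4.5) by $\tau^{-1/2}=Bq^{1/2}$ proves the theorem. ∎

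### 4.4. Proof of Theorem 3

Write the eigenvalues of $A$ as $\bar a\pm r$, and those of $Y=A+W$ as $\bar y\pm R$. Then $\bar y\sim N(\bar a,1)$ is independent of $R$, which has the Rice density $Re^{-(R^2+r^2)/2}I_0(rR)$.

Taking $A=0$ and integrating by parts gives $E\cosh(uR)=e^{u^2/2}\Lambda(u)$. Hence

$$M(\omega)=\exp(\omega_1^2+\omega_2^2)\,\Lambda(\omega_1-\omega_2).$$

So $1/M$ is the characteristic function of the sum of the first two terms in (3.2). Theorem 1 then shows that every attainable law has the form (3.2).

Adding independent exchangeable noise preserves attainability, so it remains to attain $\varepsilon'=0$. It suffices to find probability measures $Q_R$ on $\mathbb R$ whose Fourier transforms satisfy

$$E\widehat Q_R(u)=e^{-u^2/2}\cos(ur)/\Lambda(u)\quad\text{for every }r\ge0.\tag{4.8}$$

Indeed, if $\xi$ is drawn from $Q_R$, then $(\bar y+\xi,\bar y-\xi)$ has the required law.

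*Step 1: a signed solution.* For $R>0$, let $\nu_R$ be the arcsine law on $(-R,R)$. Its density lies in $L_{3/2}$, and its Hilbert transform is

$$C_R(z)=\mathrm{p.v.}\!\int\frac{\nu_R(dx)}{z-x}=\operatorname{sgn}(z)\,(z^2-R^2)^{-1/2}\,1(|z|>R).$$

Put $C_0=\mathrm{p.v.}(1/z)$. For $R\ge0$ define the Schwartz distribution $S_R=e^{R^2/2}\phi\,C_R'$. Outside a compact set it is a function with Gaussian decay, and

$$\widehat S_R(u)=-e^{R^2/2}\int\{\phi(z)e^{\mathrm iuz}\}'\,C_R(z)\,dz.$$

Direct integration gives $\widehat S_R(0)=1$ and $\widehat S_0=\Lambda$.

Integrating the series for $I_0$ term by term gives, for $z>0$,

$$E\{e^{R^2/2}C_R(z)\}=e^{-r^2/2}\int_0^z\frac{RI_0(rR)}{(z^2-R^2)^{1/2}}\,dR=e^{-r^2/2}\,\frac{\sinh(rz)}r,$$

with the obvious interpretation at $r=0$. Both sides are odd in $z$. Fubini's theorem and integration by parts yield

$$E\widehat S_R(u)=e^{-r^2/2}\int\phi(z)e^{\mathrm iuz}\cosh(rz)\,dz=e^{-u^2/2}\cos(ur).$$

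Thus (4.8) follows once we show that $\widehat S_R/\Lambda$ is the transform of a nonnegative measure.

*Step 2: positivity.* Fix $R>0$ and put $\mu_R(dx)=e^{-(R^2-x^2)/2}\nu_R(dx)$. We claim that

$$\rho_R=S_R-S_0*\mu_R$$

is a nonnegative integrable function.

Since $\phi(z-x)e^{x^2/2}=\phi(z)e^{zx}$, we have

$$S_0*\mu_R=e^{-R^2/2}\phi(z)\int e^{zx}C_0'(z-x)\,\nu_R(dx).$$

Taylor expansion in $x$ about $z$ gives

$$e^{zx}=e^{z^2}\{1-z(z-x)\}+(z-x)^2J(z,x),$$

where $J$ is smooth, and is nonnegative by convexity. Use the identities $zC_0'=-C_0$ and $z^2C_0'=-1$. They show that $\rho_R=e^{-R^2/2}\phi\,k$, where

$$k=(e^{R^2}-e^{z^2})C_R'-ze^{z^2}C_R+\int J(z,x)\,\nu_R(dx).\tag{4.9}$$

Differentiating the absolutely continuous function $(z^2-R^2)C_R$ gives, in the sense of distributions,

$$(z^2-R^2)C_R'=-zC_R.\tag{4.10}$$

The ratio $(e^{R^2}-e^{z^2})/(z^2-R^2)$ is smooth. Hence $k$ is a locally integrable function, with no singular part at $\pm R$. Since $\rho_R$ has Gaussian decay, it is integrable.

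For $|z|<R$, only the last term of (4.9) remains, so $k\ge0$. For $|z|>R$ the integrals are non-singular, and

$$k(z)=\int\frac{e^{zx}-e^{R^2}}{(z-x)^2}\,\nu_R(dx)\ge e^{R^2}\int\frac{zx-R^2}{(z-x)^2}\,\nu_R(dx).$$

Write $zx-R^2=(z^2-R^2)-z(z-x)$. The last integral then equals $-(z^2-R^2)C_R'-zC_R$, which is zero by (4.10). This proves the claim.

Finally, let $Q_R$ be the sum of $\mu_R$ and the convolution of $\rho_R$ with the law of $\zeta$. It is nonnegative, and

$$\widehat Q_R=\hat\mu_R+(\widehat S_R-\Lambda\hat\mu_R)/\Lambda=\widehat S_R/\Lambda.$$

Its total mass is 1, and (4.8) holds. ∎

### 4.5. Proof of Theorem 4

It is enough to consider an arbitrary sequence $P_n\in\mathcal P$, and we may pass to subsequences.

*Step 1: the block and the scale.* Since $\theta_j\ge c$ and $\operatorname{tr}K$ is bounded, there is a constant $k_0>j$ with $\theta_{k_0}\le c/2$. Some gap between indices $j$ and $k_0$ is then at least $c/(2k_0)$. By (2.1), $\hat J\subseteq\{1,\dots,k_0\}$ with probability tending to one.

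Pass to a subsequence along which $(\theta_i-\theta_{i+1})/\delta_n$ converges in $[0,\infty]$ for each $i\le k_0$. Assume also that the covariances of the products of the first $k_0$ population scores converge.

Condition on $U$. Apart from finitely many values of $U$, (2.1) shows that $\hat J$ equals a fixed block $J$ with probability tending to one. This block satisfies the assumptions of Lemma 1 with $\gamma_n=\delta_n$. Write $q=|J|$.

By Lyapunov's theorem and the fifth-moment bound,

$$N_n=n^{1/2}\Psi^{\rm T}(\widehat K-K)\Psi\to N(0,\Gamma)$$

in distribution. Here $\Gamma$ is the limiting covariance operator of the matrix of score products, and $\|\Gamma\|\ge c$.

We also have $\|\hat\Psi-\Psi O\|=o_p(1)$ and $n^{-1}\sum_\ell\|X_\ell\|^4=O_p(1)$. By the weak law of large numbers, $\hat\Gamma$, expressed in the basis rotated by $O$, converges in probability to $\Gamma$. Excluding finitely many further values of $U$, we find that $\hat\sigma$ equals a fixed $\sigma$ with probability tending to one, where $\sigma^2\ge\|\Gamma\|$.

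*Step 2: coverage.* If $q=1$, then $n^{1/2}(\hat\theta_j-\theta_j)/\hat s\to N(0,1)$, and $H(\theta_j)$ is asymptotically uniform.

Let $q\ge2$, and work on the event that $\hat J=J$ and $\hat\sigma=\sigma$. Given the data, Lemma 1 shows that the matrix

$$\sigma\,O\hat YO^{\rm T}-n^{1/2}\Theta$$

is Gaussian, with mean $N_n+o_p(1)$ and covariance $2\sigma^2\mathrm{Id}-\Gamma+o_p(1)$. Its conditional covariance is at least $\sigma^2\mathrm{Id}$, so its conditional density is bounded.

Averaging over the data, its density converges pointwise to that of $\sigma W$. By Scheffé's lemma the convergence holds in total variation.

The kernel $Q_q$ depends only on eigenvalues, and Theorem 2 holds for every $A$, including $A=n^{1/2}\Theta/\sigma$. So the law of $T$ is within $o(1)$, in total variation, of the law of a random ordering of

$$(\theta_i+\epsilon_i)_{i\in J},\qquad\epsilon_i=n^{-1/2}\sigma Bq^{1/2}\eta_i.$$

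The $\epsilon_i$ are independent and symmetric, with distribution function $\hat F$. Under this law,

$$H(\theta_j)=\hat F(-\epsilon_j)+\sum_{i\in J\setminus\{j\}}\hat F(\theta_j-\theta_i-\epsilon_i).$$

The first term is uniform on $(0,1)$ and independent of the second. Therefore $\operatorname{frac}H(\theta_j)$ is uniform. Coverage thus converges to $1-\alpha$, uniformly in $\alpha$, for almost every $U$. Dominated convergence removes the conditioning.

*Step 3: shape and length.* The function $H$ increases continuously and strictly from 0 to $\hat q$, so $\mathcal C_\alpha$ is a union of $\hat q$ intervals.

If every $\hat F(t-T_i)$ is at distance less than $\alpha/(2\hat q)$ from $\{0,1\}$, then $t\notin\mathcal C_\alpha$. The total length is therefore at most

$$2\hat q\,\hat F^{-1}\{1-\alpha/(2\hat q)\}=O_p(n^{-1/2}).$$

At a fixed law with $\theta_j$ simple, $\hat q=1$ with probability tending to one, and (2.7) is then the usual interval. ∎

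### 4.6. Proof of Theorem 5

Fix $a\in\mathbb R$ and a position $k\in\{1,\dots,q\}$. Consider the tests

$$\varphi_n=1\{\theta(1+n^{-1/2}a)\in\mathcal C_n\}.$$

By the second fact quoted in Section 4.2, every subsequence has a further subsequence along which $E_{n,A}\varphi_n\to\beta(A)=E\varphi(A+W)$ for all $A$, where $0\le\varphi\le1$. The function $\beta$ is real analytic.

Restrict $\beta$ to the affine space of diagonal matrices with $A_{kk}=a$. On a nonempty open subset of this space, $a$ is the $(j-p)$th largest diagonal entry, and there $\beta=1-\alpha$ by (3.3). By analyticity, $\beta=1-\alpha$ on the whole space.

This limit does not depend on the subsequence, and $a$ and $k$ were arbitrary. So, under every diagonal $A$, each eigenvalue in the block is covered with limiting probability $1-\alpha$.

For the last assertion, choose the diagonal entries of $A$ to be $L/\theta$ apart and apply Bonferroni's inequality. ∎

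## References

Anderson, T.W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* **34** 122–148.

Andrews, D.W.K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R.

Beran, R. and Srivastava, M.S. (1985). Bootstrap tests and confidence regions for functions of a covariance matrix. *Ann. Statist.* **13** 95–115.

Berger, R.L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and normal means. *J. Amer. Statist. Assoc.* **84** 192–199.

Davis, C. and Kahan, W.M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7** 1–46.

Dinh, T.H., Le, C.T. and Ho, M.T. (2026). Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.

Dobrushin, R.L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *Amer. Math. Soc. Transl. Ser. 2* **177** 59–81.

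Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* **95** 125–140.

Dunkl, C.F. (1989). Differential-difference operators associated to reflection groups. *Trans. Amer. Math. Soc.* **311** 167–183.

Dyson, F.J. (1962). A Brownian-motion model for the eigenvalues of a random matrix. *J. Math. Phys.* **3** 1191–1198.

Eaton, M.L. and Tyler, D.E. (1991). On Wielandt's inequality and its application to the asymptotic distribution of the eigenvalues of a random symmetric matrix. *Ann. Statist.* **19** 260–271.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econom. Stud.* **86** 377–412.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* **14** 323–330.

Hall, P., Lee, Y.K., Park, B.U. and Paul, D. (2009). Tie-respecting bootstrap methods for estimating distributions of sets and functions of eigenvalues. *Bernoulli* **15** 380–401.

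Hirano, K. and Porter, J.R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80** 1769–1790.

Kolmogorov, A.N. (1950). Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.* **14** 303–326.

Kotecký, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys.* **103** 491–498.

Lehmann, E.L. and Romano, J.P. (2005). *Testing Statistical Hypotheses*, 3rd ed. New York: Springer.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.

Miles, C.H. and Chambaz, A. (2021). Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575.

Perlman, M.D. and Wu, L. (1999). The emperor's new tests. *Statist. Sci.* **14** 355–369.

Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18** 4335–4358.

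van der Vaart, A.W. (1991). On differentiable functionals. *Ann. Statist.* **19** 178–204.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge Univ. Press.

Yao, J. and Lopes, M.E. (2021). Rates of bootstrap approximation for eigenvalues in high-dimensional PCA. arXiv:2104.07328.
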